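# Hidden Independent Noise in Discrete Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning discrete graphical models rest on the fact that each variable stays somewhat random when all the others are fixed. We ask whether this randomness can be extracted from all variables at once. Is a graphical model the output of a channel that resamples every coordinate of some hidden configuration independently with probability $\varepsilon$? We prove that it is, at every temperature, with $\varepsilon$ depending only on the interaction order $L$ and the maximum interaction strength $\gamma$ of the Interaction Screening framework. No bound is needed on the dimension, the degrees, the alphabets or the $\ell_1$-norm of the parameters. For $\gamma\ge1$ the best level is $\varepsilon=e^{-2\gamma}(\gamma L^2)^{-\Theta(1)}$, and for binary models with an $\ell_1$ bound we determine it exactly. As a consequence, restricted strong convexity holds for the maximal factors of general models with a dimension-free constant, which answers a question left open by Vuffray, Misra and Lokhov.

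## 1 Introduction

Discrete graphical models can have strong long-range correlations, and yet they can be learned from a number of samples logarithmic in the dimension. The known analyses [5, 10, 11, 18, 19] share one ingredient: given all other variables, each variable takes each of its values with probability bounded away from zero. This concerns one variable at a time, and it naturally controls one interaction at a time.

Controlling many interactions together is harder. Vuffray, Misra and Lokhov [18] reduced the analysis of their estimator GRISE to a *local learnability condition*, which they verified clique by clique for general models. They obtained its $\ell_2$ form, restricted strong convexity, only for pairwise models and at the cost of the chromatic number, because their argument uses the conditional independence of one color class. They left open whether a dimension-free $\ell_2$ bound holds in general. For Ising models, the chromatic number can be removed using the variance bound for linear forms of Dagan, Daskalakis, Dikkala and Kandiros [7], who condition on variables until the rest interact weakly.

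Other work decomposes a model into product distributions. The Hubbard–Stratonovich transform does this exactly for pairwise models, but with unbounded fields [4]. The decompositions of [8] allow higher orders, but are approximate and require mean-field structure. Closest to our technique are the zero-free regions for lattice gases at small activity [9, 15], whose negative activities are linked to the Lovász local lemma [17]. See [1, 2, 14] for recent zero-free criteria with multi-body interactions. These criteria add up contributions from individual interactions, and such sums can diverge with the dimension when only the local energies are bounded.

In this work, we ask whether a graphical model is *exactly* a noisy copy of another distribution, with independent noise on every variable. We have not found this question in the literature. We show that the answer is yes for every model of bounded order and bounded interaction strength, and that the noise level matches the single-variable bound $e^{-2\gamma}$ up to a polynomial factor. Such a factor is necessary. The proof turns the question into the nonvanishing of a partition function at negative activities. The main step is a contraction estimate for the Mayer–Montroll equations in a supremum norm, which preserves cancellations between interactions. Dimension-free restricted strong convexity and anti-concentration of polynomials then follow by conditioning on the hidden configuration.

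## 2 Problem formulation

This Section introduces the models, in the notation of [18], and states the question.

### 2.1 Family of models

Let $\sigma=(\sigma_1,\dots,\sigma_p)$ take values in $\Omega=\prod_i\mathcal A_i$, where $\mathcal A_i$ is an alphabet of size $q_i\le q$. We consider distributions

$$\mu(\sigma)\propto e^{H(\sigma)},\qquad H(\sigma)=\sum_{k\in\mathcal K}\theta^*_kf_k(\sigma_k).$$

The real basis function $f_k$ depends on a set $\partial k$ of variables, and $\mathcal K_i=\{k:i\in\partial k\}$. A function on a product space has *order at most $\ell$* if it is a sum of functions of at most $\ell$ coordinates each.

Let $U_i$ be the operator that averages a function uniformly over $\sigma_i$. The locally and globally centered basis functions are

$$g_{ik}=(I-U_i)f_k,\qquad h_k=\prod_{j\in\partial k}(I-U_j)f_k .$$

The *local energy* at $i$ is $E_i=(I-U_i)H=\sum_{k\in\mathcal K_i}\theta^*_kg_{ik}$. Reweighting $\mu$ by $e^{-E_i}$ makes $\sigma_i$ uniform and independent of the other variables. This is the screening property behind GRISE.

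### 2.2 Noise extraction problem

We look for uniform independent variables inside $\mu$ itself, without reweighting.

**Definition 1 (Hidden Noise).** The distribution $\mu$ *carries hidden noise of level* $\varepsilon\in[0,1)$ if, for some distribution $\nu$ on $\Omega$, the following procedure outputs a sample of $\mu$.

1. Draw $\tau\sim\nu$.
2. Independently of $\tau$, draw a set $R$ containing each vertex independently with probability $\varepsilon$.
3. Keep $\sigma_i=\tau_i$ for $i\notin R$, and draw $\sigma_i$ uniformly and independently for $i\in R$.

In terms of mass functions, $\mu=\prod_i\big((1-\varepsilon)I+\varepsilon U_i\big)\nu$. The $i$-th factor has inverse $(I-\varepsilon U_i)/(1-\varepsilon)$, which preserves total mass. Hence $\mu$ carries hidden noise of level $\varepsilon$ if and only if

$$\Big[\prod_i(I-\varepsilon U_i)\,e^{H}\Big](x)\ge0\qquad\text{for all }x\in\Omega. \tag{1}$$

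The problem is to find a level at which (1) holds independently of $p$.

### 2.3 Conditions on the model

**Condition 1.** For an integer $L\ge2$ and a real $\gamma>0$:

- **Interaction order:** $|\partial k|\le L$ for all $k$.
- **Interaction strength:** $|E_i(\sigma)|\le\gamma$ for all $i$ and $\sigma$.

The second requirement is Condition (C2) of [18]. It implies that changing one variable changes $H$ by at most $2\gamma$. For normalized basis functions, $|g_{ik}|\le1$, it holds with $\gamma=\widehat\gamma$ under the $\ell_1$ prior

$$\sum_{k\in\mathcal K_i}|\theta_k^*|\le\widehat\gamma\qquad\text{for all }i. \tag{2}$$

It is much weaker than (2), as Appendix A shows.

Condition 1 gives $\mu(\sigma_i\mid\sigma_{\setminus i})\ge e^{-2\gamma}/q_i$. If the variables are sampled one after another, each can therefore be taken to be a fresh uniform letter with probability $e^{-2\gamma}$. This does not solve the problem, because later variables react to the fresh letters. In Definition 1 nothing reacts to them.

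## 3 Extraction of independent noise

This Section states our bounds on the noise level.

### 3.1 Noise level of general models

**Theorem 1 (Hidden Noise in General Models).** *Every model satisfying Condition 1 carries hidden noise of level*

$$\varepsilon_0(\gamma,L)=\frac{2^{-16}\,e^{-2\gamma}}{(1+2\gamma)^2(L-1)^4}. \tag{3}$$

*Conversely, any level carried by all binary models satisfying Condition 1 obeys*

$$\varepsilon\le\frac{e^{-2\gamma}}{2e\,\gamma\,(L-1)^2}. \tag{4}$$

The two parts are proved in Appendices B and C.

Theorem 1 makes $\mu$ an exact mixture of product distributions in which every letter of $\mathcal A_i$ has probability at least $\varepsilon_0/q_i$. All dependence, including long-range order, lies in the mixing distribution $\nu$.

The bound (4) tends to zero as $L\to\infty$ with $\gamma$ fixed. A lower bound on single-variable conditional probabilities therefore yields no dimension-free noise level by itself.

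### 3.2 Exact noise level under an $\ell_1$ prior

Let $\mathcal A_i=\{-1,1\}$ and use the monomial basis $f_k=\prod_{j\in k}\sigma_j$, indexed by nonempty sets $k$ of size at most $L$.

**Theorem 2 (Exact Level for Binary Models).** *For $\widehat\gamma>0$ and $L\ge2$, let*

$$z_*=\max_{m>1}\ \frac{m-1}{m+1}\,\exp\!\big(-2\widehat\gamma\,m^{L-1}\big).$$

*The largest level of hidden noise carried by all such models satisfying (2), in all dimensions, is exactly $2z_*/(1+z_*)$.*

The proof is in Appendix C. Once (1) is read as a partition function, the existence half of Theorem 2 is a classical type of estimate [9, 15]. The converse shows that this estimate loses nothing. The extremal examples are mean-field antiferromagnets.

## 4 Local learnability and parameter estimation

This Section applies Theorem 1 to the learning problem of [18].

### 4.1 From hidden noise to local learnability

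Every $F:\Omega\to\mathbb R$ has a Hoeffding decomposition

$$F=\sum_{S\subseteq[p]}F_S,\qquad F_S=\prod_{i\in S}(I-U_i)\prod_{i\notin S}U_i\,F.$$

Let $\|F_S\|_2^2$ be the uniform average of $F_S^2$. Call $S$ a *top set* of $F$ if $F_T=0$ for every $T\supsetneq S$. Top sets may have different sizes.

**Proposition 1 (Second Moments under Hidden Noise).** *If $\mu$ carries hidden noise of level $\varepsilon$, then*

$$\mathbb E_\mu[F^2]\ge\sum_{S\text{ top}}\varepsilon^{|S|}\|F_S\|_2^2 .$$

*The same bound holds for $\operatorname{Var}_\mu[F]$ if $S=\emptyset$ is omitted.*

We recall some definitions from [18]. A *maximal clique* $c$ is an inclusion-maximal set among the $\partial k$, and $[c]=\{k:\partial k=c\}$. The target set $\mathcal T_i$ is the union of $[c]$ over maximal cliques containing $i$. Given a constraint set $\mathcal Y_i$ containing the true local parameters, the perturbation set $\mathcal X_i$ consists of differences of two points of $\mathcal Y_i$ with $\ell_1$-norm at most $\widehat\gamma$.

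The nonsingular parametrization constant $\rho_i^{\rm NPC}$ is the largest number such that

$$\mathbb E_{\sigma_i}\sum_{\sigma_{c\setminus i}}\Big(\sum_{k\in[c]}x_kh_k\Big)^2\ge\rho_i^{\rm NPC}\sum_{k\in[c]}x_k^2 \tag{5}$$

for all $x\in\mathcal X_i$ and all maximal cliques $c\ni i$.

**Theorem 3 (Local Learnability in $\ell_2$-norm).** *Under Condition 1, for every vertex $i$ and every $x\in\mathcal X_i$,*

$$\mathbb E_\mu\Big[\Big(\sum_{k\in\mathcal K_i}x_kg_{ik}\Big)^2\Big]\ge\rho_i^{\rm NPC}\Big(\frac{\varepsilon_0(\gamma,L)}{q}\Big)^{L-1}\|x_{\mathcal T_i}\|_2^2 .$$

Proposition 1 of [18] has $e^{-2\gamma}$ in place of $\varepsilon_0$, but controls only the largest contribution of a single clique. Theorem 3 controls the sum over all cliques, at every order, with no chromatic number.

The exponential rate $e^{-2\gamma(L-1)}$ is optimal. For independent spins in a field $\gamma$, the function $\sigma_1\prod_{j=2}^L(\sigma_j-\tanh\gamma)$ has top coefficient $1$ and second moment at most $(4e^{-2\gamma})^{L-1}$.

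### 4.2 Parameter estimation with GRISE

Given $n$ independent samples, GRISE minimizes the empirical mean of $\exp(-\sum_{k\in\mathcal K_i}\theta_kg_{ik})$ over $\theta\in\mathcal Y_i$ with $\|\theta\|_1\le\widehat\gamma$.

**Corollary 1 ($\ell_2$-estimation for General Models).** *Assume Condition 1, the prior (2), $|g_{ik}|\le1$ and $\rho_i^{\rm NPC}>0$. If*

$$n\ge2^{14}\,\frac{\widehat\gamma^2(1+\widehat\gamma)^2e^{4\gamma}}{\alpha^4(\rho_i^{\rm NPC})^2}\Big(\frac q{\varepsilon_0}\Big)^{2(L-1)}\log\frac{4|\mathcal K_i|^2}{\delta},$$

*then $\|\widehat\theta_{\mathcal T_i}-\theta^*_{\mathcal T_i}\|_2\le\alpha/2$ with probability at least $1-\delta$.*

The exponential dependence on $\gamma$ is $e^{4\gamma L}$, the same as in the clique-wise guarantee of [18]. Converting that guarantee to the $\ell_2$-norm through the $\ell_1$ prior would cost $\alpha^{-8}$ in place of $\alpha^{-4}$.

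The results of this Section are proved in Appendix D. Table 1 collects the noise levels, and Appendix E gives further consequences.

**Table 1.** Largest level of hidden noise common to a class of models.

| Model | Order | Alphabet | Assumption | Noise level |
|---|---|---|---|---|
| Ising | $2$ | $2$ | strength $\gamma$ | exactly $1-\tanh\big(\sqrt{\gamma(1+\gamma)}+\operatorname{arsinh}\sqrt\gamma\big)$ |
| Binary | $L$ | $2$ | $\ell_1$ prior $\widehat\gamma$ | exactly $2z_*/(1+z_*)$ |
| General | $L$ | any | strength $\gamma$ | between (3) and (4) |

## 5 Conclusion and future work

Bounded order and bounded local energies force a discrete graphical model to contain independent noise at a dimension-free level. Lower bounds on fluctuations can then be transferred from independent variables to graphical models at any temperature.

Our general bounds do not determine the polynomial factor: for $\gamma\ge1$ it lies between the orders $(\gamma L^2)^{-2}$ and $(\gamma L^2)^{-1}$. It would be interesting to know whether the Chebyshev models of Appendix C are extremal. Theorem 1 is also an existence statement, and we leave open how efficiently the hidden configuration can be sampled given $\sigma$.

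# Appendices

Appendix A compares the interaction strength with the $\ell_1$ prior. Appendix B proves the general noise bound, and Appendix C proves the converse bounds and the exact binary level. Appendix D treats local learnability, and Appendix E treats special cases. Throughout, $d=L-1$.

## A About the interaction strength

For Ising models, $\max_\sigma|E_i(\sigma)|$ equals the $\ell_1$-norm of the parameters at $i$. From order three onward the two quantities can be far apart.

**Example 1.** Let $N=2^s$, and take three groups of spins $\sigma_a,\sigma'_b,\sigma''_c$ indexed by $\mathbb F_2^s$. Set

$$H=\gamma N^{-3/2}\sum_{a,b,c}(-1)^{a\cdot b+b\cdot c+c\cdot a}\,\sigma_a\sigma'_b\sigma''_c .$$

Fixing any one index leaves a Hadamard matrix, whose bilinear form on sign vectors is at most $N^{3/2}$ in absolute value. So the strength is at most $\gamma$, whereas the $\ell_1$-norm at each vertex is $\gamma\sqrt N$. Theorem 1 gives a noise level independent of $N$. An argument based only on (2) cannot do so, by Theorem 2.

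## B Proofs of the general noise bound

Distinguish one letter in each alphabet and call it $0$. For $w\in\Omega$, let $S(w)=\{i:w_i\ne0\}$. Let $y\vee w$ be the configuration equal to $w$ on $S(w)$ and to $y$ elsewhere.

Given activities $z_i:\mathcal A_i\to\mathbb C$ with $z_i(0)=1$, write $z^y=\prod_iz_i(y_i)$ and

$$\langle F\rangle=\sum_{y\in\Omega}F(y)\,z^ye^{H(y)},\qquad Z(z)=\langle1\rangle .$$

The functions $e_w(y)=\prod_{i\in S(w)}\mathbf 1[y_i=w_i]$ form a basis of $\mathbb C^\Omega$, with $e_0=1$. Define the Mayer–Montroll operator [12] by $\mathsf Me_0=0$ and

$$(\mathsf Me_w)(y)=z^w\,\mathbf 1[y=0\text{ on }S(w)]\;e^{H(y\vee w)-H(y)}\qquad(w\ne0). \tag{6}$$

**Proposition 2 (Contraction Criterion).** *If $\mathsf M$ has operator norm less than $1$ for some norm on $\mathbb C^\Omega$, then $Z(z)\neq0$.*

**Proposition 3 (Contraction under Bounded Local Energies).** *Assume Condition 1 and $\sum_{a\ne0}|z_i(a)|\le\varepsilon_0(\gamma,L)$ for all $i$. Then $\mathsf M$ has operator norm at most $2/3$ for a suitable norm.*

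We deduce the noise bound first, and then prove the two propositions.

*Proof of Theorem 1, first part.* Fix $x\in\Omega$ and choose $x_i$ as the letter $0$ of $\mathcal A_i$. The left side of (1) equals

$$\sum_ye^{H(y)}\prod_i\Big(\mathbf 1[y_i=0]-\frac\varepsilon{q_i}\Big)=Z(z)\prod_i\Big(1-\frac\varepsilon{q_i}\Big),\qquad z_i(a)=\frac{-\varepsilon}{q_i-\varepsilon}\quad(a\neq0). \tag{7}$$

Here $\sum_{a\ne0}|z_i(a)|\le\varepsilon$. By Propositions 2 and 3, the expression (7) does not vanish for $\varepsilon\in[0,\varepsilon_0]$. It is real, continuous in $\varepsilon$, and positive at $\varepsilon=0$. It is therefore positive at $\varepsilon_0$. ∎

### B.1 Contraction criterion

*Proof of Proposition 2.* Each configuration on which $e_w=1$ is uniquely of the form $y\vee w$ with $y=0$ on $S(w)$, and then $z^{y\vee w}=z^yz^w$. Hence $\langle e_w\rangle=\langle\mathsf Me_w\rangle$ for $w\ne0$.

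If $Z(z)=0$, this identity also holds for $w=0$. Then $\langle F\rangle=\langle\mathsf M^nF\rangle\to0$ for every $F$. But the indicator $F$ of the configuration $0$ has $\langle F\rangle=e^{H(0)}\ne0$. ∎

### B.2 Two polynomial estimates

The first lemma bounds the integral of a low-order function against complex measures close to probability measures. It is a product form of the Bernstein–Walsh inequality for the simplex; compare [3].

**Lemma 1.** *Let $G$ be a complex function of order at most $\ell$ on a finite product space. Let $\pi=\bigotimes_j\pi_j$, where each $\pi_j$ is a complex measure of total mass $1$ with $\|\pi_j\|_1\le\cosh t$, for some $t\geq0$. Then*

$$\Big|\int G\,d\pi\Big|\le e^{\ell t}\max|G| .$$

*Proof.* Write $\|\pi_j\|_1=\cosh t_j$ with $0\le t_j\le t$. Choose an entrywise square root $A+\mathrm iB$ of $\pi_j$, with $A,B$ real vectors. The total mass gives $|A|^2-|B|^2=1$ and $A\cdot B=0$. Also $|A|^2+|B|^2=\cosh t_j$. Hence

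$$A=\cosh(t_j/2)\,\mathbf a_j,\qquad B=\sinh(t_j/2)\,\mathbf b_j,$$

with $\mathbf a_j,\mathbf b_j$ orthonormal, except that we take $\mathbf b_j=0$ when $t_j=0$.

For $s\in\mathbb C$, let $\pi_j^s$ be the entrywise square of $\cos(t_js/2)\,\mathbf a_j+\sin(t_js/2)\,\mathbf b_j$. It has total mass $1$ for every $s$, is a probability measure for real $s$, and equals $\pi_j$ at $s=\mathrm i$. Its entries are linear combinations of $1$ and $e^{\pm\mathrm it_js}$.

Put $J(s)=\int G\,d\bigotimes_j\pi^s_j$. In each summand of $G$, all but at most $\ell$ coordinates integrate to $1$. So $J$ is a finite combination of exponentials $e^{\mathrm i\omega s}$ with $\omega$ real and $|\omega|\le\ell t$.

The function $e^{\mathrm i\ell ts}J(s)$ is thus bounded and holomorphic in the upper half-plane. On the real line its modulus is at most $\max|G|$. By the Phragmén–Lindelöf principle, the same bound holds at $s=\mathrm i$. ∎

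The second lemma says that a Boltzmann factor behaves like a polynomial of degree about $\sqrt\gamma$ in the energy. It uses the random-walk form of the Chebyshev expansion [6, 16].

**Lemma 2.** *Let $b=\sqrt{1+2\gamma}$. There are polynomials $Q_n$ of degree at most $bn$ such that, for $x\in[-1,1]$,*

$$\sum_{n\ge0}Q_n(x)=e^{2\gamma(x-1)},\qquad\sum_{n\ge0}e^n|Q_n(x)|\le9.4 .$$

*Proof.* Let $X$ be the difference of two independent Poisson variables of mean $\gamma$. Then $\mathbb Ee^{sX}=e^{2\gamma(\cosh s-1)}$ for all complex $s$. Taking $s$ imaginary gives $e^{2\gamma(x-1)}=\mathbb E\,T_{|X|}(x)$, where $T_j$ is the Chebyshev polynomial of degree $j$. Define

$$Q_n=\mathbb E\big[T_{|X|}\,\mathbf 1[\lceil|X|/b\rceil=n]\big].$$

We have $|T_j|\le1$ on $[-1,1]$, and $\cosh s-1\le(\cosh1-1)s^2$ for $0\le s\le1$. Therefore

$$\sum_ne^n|Q_n(x)|\le e\,\mathbb Ee^{|X|/b}\le2e\cdot e^{2\gamma(\cosh(1/b)-1)}\le2e^{\cosh1}<9.4 .\qquad∎$$

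### B.3 Contraction in a supremum norm

In (6), the configuration $w$ indexes a basis function and also enters the Boltzmann factor. Taking absolute values term by term would lose the cancellations of Example 1. We instead treat $w$ as a free variable, bound the resulting function uniformly, and recover $\mathsf M$ by integrating against a complex measure.

*Proof of Proposition 3.* Set

$$t=\frac1{2bd}\le\frac12,\qquad\xi=\frac{t^2}{10},\qquad\kappa=\frac{2\xi}{\varepsilon_0}.$$

**Step 1: The norm.** For $F=\sum_w\widehat F(w)e_w$ and complex $u=(u_{i,a})_{i,\,a\ne0}$, define

$$F[u]=\sum_w\widehat F(w)\prod_{i\in S(w)}u_{i,w_i},\qquad\|F\|=\sup\Big\{|F[u]|:\ \sum_{a\ne0}|u_{i,a}|\le\xi\text{ for all }i\Big\}.$$

This is a norm, because the polynomial $F[\cdot]$ determines $F$. Checking on basis functions shows that

$$F[u]=\int F\,d\bigotimes_i\lambda_i^u,\qquad\lambda_i^u=\delta_0+\sum_{a\ne0}u_{i,a}(\delta_a-\delta_0). \tag{8}$$

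Let $F^{(r)}$ be the part of $F$ with $|S(w)|=r$. Averaging $e^{-\mathrm ir\vartheta}F[e^{\mathrm i\vartheta}u]$ over $\vartheta$ gives $\|F^{(r)}\|\le\|F\|$. We will prove that

$$\|\mathsf MF\|\le2.6\cdot5^{-r}\|F\|\qquad\text{whenever }F=F^{(r)},\ r\ge1. \tag{9}$$

Since $\mathsf M$ annihilates constants, summing (9) over $r$ bounds its operator norm by $0.65<2/3$. From now on $F=F^{(r)}$.

**Step 2: Splitting the energy difference.** Pass from $y$ to $y\vee w$ by overwriting coordinates $1,\dots,p$ in order. Let $\varphi_i(y,w)$ be the change in $H$ at step $i$. Then

$$|\varphi_i|\le2\gamma,\qquad H(y\vee w)-H(y)=\sum_{i\in S(w)}\varphi_i(y,w). \tag{10}$$

Only factors in $\mathcal K_i$ contribute to $\varphi_i$. So $\varphi_i$ is a sum of functions that each depend on $(y_i,w_i)$ and at most $d$ other pairs $(y_j,w_j)$.

**Step 3: A bounded auxiliary function.** Work on the product space whose $i$-th coordinate is the triple $(y_i,w_i,v_i)\in\mathcal A_i\times\mathcal A_i\times\{-1,1\}$. For complex $|\zeta|\le e$ and $a\neq0$, put

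$$u_{i,a}(\zeta)=\xi\,v_i\,\mathbf 1[w_i=a,\ y_i=0]\sum_{n\ge0}\zeta^nQ_n\Big(\frac{\varphi_i(y,w)}{2\gamma}\Big),$$

and expand

$$F[u(\zeta)]=\sum_{n\ge0}\zeta^n\,\Psi_n(y,w,v).$$

Lemma 2 gives $\sum_a|u_{i,a}(\zeta)|\le9.4\,\xi$. By homogeneity, $|F[u(\zeta)]|\le9.4^r\|F\|$. Cauchy's estimate then gives

$$\max|\Psi_n|\le e^{-n}\,9.4^r\,\|F\|. \tag{11}$$

The function $\Psi_n$ is a linear combination of products of $r$ factors

$$v_i\,\mathbf 1[w_i=a,\ y_i=0]\;Q_{n_i}\big(\varphi_i/(2\gamma)\big),\qquad\sum_in_i=n.$$

By Step 2, each factor has order at most $1+bdn_i$. Hence $\Psi_n$ has order at most $r+bdn$.

**Step 4: Recovering the operator.** Let $\Psi=\sum_n\Psi_n=F[u(1)]$. By Lemma 2,

$$\Psi=(\xi e^{-2\gamma})^r\sum_{w'}\widehat F(w')\prod_{i\in S(w')}v_i\,\mathbf 1[w_i=w_i',\ y_i=0]\,e^{\varphi_i(y,w)}.$$

Integrate each pair $(w_i,v_i)$ against

$$\eta_i=\delta_{(0,1)}+\frac\kappa2\sum_{a\ne0}z_i(a)\big(\delta_{(a,1)}-\delta_{(a,-1)}\big).$$

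Consider the term indexed by $w'$.

- If $i\notin S(w')$, the term does not depend on $v_i$. The differences in $\eta_i$ cancel, and integration sets $w_i=0$.
- If $i\in S(w')$, the term contains $v_i\mathbf 1[w_i=w_i']$. Integration sets $w_i=w_i'$ and contributes $\kappa z_i(w_i')$.

Thus integration sets $w=w'$. By (10) and (6),

$$\int\Psi\,d\bigotimes_i\eta_i=(\kappa\xi e^{-2\gamma})^r\,(\mathsf MF)(y). \tag{12}$$

**Step 5: Conclusion.** Fix $u'$ with $\sum_a|u'_{i,a}|\le\xi$ for all $i$. The measure $\pi_i=\lambda_i^{u'}\otimes\eta_i$ has total mass $1$, and

$$\|\pi_i\|_1\le(1+2\xi)(1+\kappa\varepsilon_0)=(1+t^2/5)^2\le\cosh t .$$

Apply Lemma 1 to each $\Psi_n$, and use (8), (11) and (12):

$$(\kappa\xi e^{-2\gamma})^r\,\big|(\mathsf MF)[u']\big|\le\sum_{n\ge0}e^{t(r+bdn)}e^{-n}\,9.4^r\|F\|\le\frac{(9.4\sqrt e)^r}{1-e^{-1/2}}\|F\|\le2.6\cdot16^r\|F\| .$$

Finally, (3) gives

$$\kappa\xi e^{-2\gamma}=\frac{e^{-2\gamma}}{800\,b^4d^4\,\varepsilon_0}=\frac{2^{16}}{800}>80 .$$

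This proves (9). ∎

## C Proofs of optimality and of the exact binary level

### C.1 A mean-field obstruction

Let $P$ be a real polynomial of degree at most $d$ that is nonnegative on $[1,\infty)$. For $\sigma\in\{-1,1\}^p$ with $p\ge2$, let $N(\sigma)$ be the number of negative spins. Define $\mu_p\propto e^H$ by

$$H(\sigma)=2\gamma\sum_{j=0}^{N(\sigma)-1}P\Big(1-\frac{2j}{p-1}\Big).$$

This is a polynomial of degree at most $L$ in $N(\sigma)$, so it has order at most $L$. Let $\bar\sigma_{\setminus i}$ be the mean of the spins other than $\sigma_i$. Flipping $\sigma_i$ from $+1$ to $-1$ adds $2\gamma P(\bar\sigma_{\setminus i})$ to $H$. Hence

$$E_i=-\gamma\,\sigma_iP(\bar\sigma_{\setminus i}). \tag{13}$$

**Proposition 4 (Mean-Field Obstruction).** *Let $z_P=\sup_{m>1}\frac{m-1}{m+1}e^{-2\gamma P(m)}$. If $2z_P/(1+z_P)<\varepsilon<1$, then for all large $p$ the model $\mu_p$ does not carry hidden noise of level $\varepsilon$.*

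*Proof.* Write $\varepsilon=2s/(1+s)$, so that $z_P<s<1$. Fix $t\in(z_P,s)$ and define

$$\Lambda(F)=\sum_\sigma\mu_p(\sigma)(-t)^{N(\sigma)}F(\sigma).$$

Suppose that $\mu_p$ carries hidden noise of level $\varepsilon$. Given the hidden configuration, the spins are independent, and the odds of $-1$ against $+1$ at each site are $s$ or $1/s$.

After weighting by $(-t)^N$, the two masses at a site are a positive multiple of $(1,-r)$, where $r\in\{ts,t/s\}$. Since $r<1$, their sum is positive. The normalized mean spin $(1+r)/(1-r)$ lies in $[1,D]$, where $D=(s+t)/(s-t)$.

It follows that $\Lambda(1)>0$, and that there is a random vector $m\in[1,D]^p$ with

$$\Lambda(F)/\Lambda(1)=\mathbb E\,\widetilde F(m)\qquad\text{for all }F, \tag{14}$$

where $\widetilde F$ is the multilinear extension of $F$.

Let $G_i=e^{2\gamma P(\bar\sigma_{\setminus i})}$. Pairing configurations that differ at $i$ gives $\Lambda(1-\sigma_i)=-t\,\Lambda\big((1+\sigma_i)G_i\big)$. Since $G_i$ does not depend on $\sigma_i$, equation (14) turns this into

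$$\mathbb E[m_i-1]=t\,\mathbb E\big[(1+m_i)\widetilde G_i(m)\big]. \tag{15}$$

Expand $(\bar\sigma_{\setminus i})^n$ as an average over $n$-tuples of indices. At most a fraction $n^2/(p-1)$ of the tuples contain a repetition. So the multilinear extension of this function at $m$ differs from $(\bar m_{\setminus i})^n$ by at most $n^2D^n/(p-1)$.

The function $e^{2\gamma P}$ is entire, and $\bar m_{\setminus i}$ differs from the full mean $\bar m$ by $O(1/p)$. Summing the power series gives

$$\widetilde G_i(m)=e^{2\gamma P(\bar m)}+O(1/p),$$

uniformly on $[1,D]^p$, with a constant depending only on $\gamma$, $P$ and $D$. Averaging (15) over $i$ now yields

$$\mathbb E\big[t(1+\bar m)e^{2\gamma P(\bar m)}-(\bar m-1)\big]=O(1/p).$$

By the definition of $z_P$, the integrand is at least $(t-z_P)(1+\bar m)e^{2\gamma P(\bar m)}\ge2(t-z_P)$. This is impossible for large $p$. ∎

*Proof of Theorem 1, second part.* Take $P=T_d$. By (13), Condition 1 holds. Convexity of $T_d$ on $[1,\infty)$ gives $T_d(1+x)\ge1+d^2x$ for $x\ge0$. By Proposition 4, any common noise level satisfies

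$$\varepsilon\le2z_P\le\sup_{x>0}\,x\,e^{-2\gamma-2\gamma d^2x}=\frac{e^{-2\gamma}}{2e\gamma d^2}.\qquad∎$$

### C.2 The exact level

*Proof of Theorem 2.* For the upper bound, apply Proposition 4 with $P(m)=m^d$ and $\gamma=\widehat\gamma$. The monomial coefficients of $(\bar\sigma_{\setminus i})^d$ are nonnegative and sum to $1$. So (13) implies (2), and $z_P=z_*$.

For the lower bound, fix $x$ in (1). Changing the signs of spins preserves (2), so we may assume $x=(1,\dots,1)$. Write $\sigma_i=1-2y_i$ with $y_i\in\{0,1\}$. The activities in (7) equal $-t$, where $t=\varepsilon/(2-\varepsilon)$. The basis functions are $e_S=\prod_{i\in S}y_i$.

Let $m$ attain the maximum defining $z_*$, put $\xi=(m-1)/2$, and use the norm

$$\|F\|=\sum_S|\widehat F(S)|\,\xi^{|S|}.$$

Multiplication by $\sigma_j$ sends $e_S$ to $-e_S$ if $j\in S$, and to $e_S-2e_{S\cup\{j\}}$ otherwise. Its operator norm is therefore at most $1+2\xi=m$. Similarly, multiplication by $1-y_j$ has norm at most $1+\xi$.

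When $y=0$ on $S$, the energy difference in (6) equals

$$-2\sum_{k:\ |k\cap S|\text{ odd}}\theta_k^*\prod_{j\in k\setminus S}\sigma_j .$$

By (2), multiplication by this polynomial has norm at most $2\widehat\gamma|S|m^d$. Exponentiating, we obtain for $S\ne\emptyset$

$$\|\mathsf Me_S\|\le\big(t(1+\xi)e^{2\widehat\gamma m^d}\big)^{|S|}=(t/z_*)^{|S|}\,\|e_S\|.$$

Thus $\mathsf M$ is a strict contraction for $0\le t<z_*$. By Proposition 2 and continuity, (7) is positive on this interval and nonnegative at $t=z_*$. That endpoint is $\varepsilon=2z_*/(1+z_*)$. ∎

## D Proofs for local learnability and parameter estimation

*Proof of Proposition 1.* Condition on $\tau$ and $R$ in Definition 1. Then $\sigma_R$ is uniform and the other variables are fixed. For $S\subseteq R$, the Hoeffding component at $S$ of the restricted function is the restriction of $\sum_{T:\,T\cap R=S}F_T$. If $S$ is a top set, this sum is $F_S$. Orthogonality of Hoeffding components gives

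$$\mathbb E[F^2\mid\tau,R]\ge\sum_{S\text{ top}}\mathbf 1[S\subseteq R]\,\|F_S\|_2^2 .$$

Take expectations and use $\mathbb P(S\subseteq R)=\varepsilon^{|S|}$. For the variance, omit the empty set and use $\operatorname{Var}[F]\ge\mathbb E\operatorname{Var}[F\mid\tau,R]$. ∎

*Proof of Theorem 3.* Fix $\sigma_i$. The conditional model on the other variables satisfies Condition 1, so it carries hidden noise of level $\varepsilon_0$. View $F=\sum_{k\in\mathcal K_i}x_kg_{ik}$ as a function of those variables.

Let $c\ni i$ be a maximal clique. No $\partial k$ strictly contains $c$, so $c\setminus i$ is a top set of $F$. The operator $\prod_{j\in c\setminus i}(I-U_j)$ annihilates $g_{ik}$ unless $\partial k=c$, in which case it returns $h_k$. Hence $F_{c\setminus i}=\sum_{k\in[c]}x_kh_k$.

Proposition 1 gives

$$\mathbb E[F^2\mid\sigma_i]\ge\Big(\frac{\varepsilon_0}q\Big)^{L-1}\sum_{c\ni i}\ \sum_{\sigma_{c\setminus i}}\Big(\sum_{k\in[c]}x_kh_k\Big)^2,$$

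where $c$ runs over maximal cliques. Average over $\sigma_i$ and apply (5). ∎

*Proof of Corollary 1.* Theorem 1 of [18] states the following for normalized basis functions, strength $\gamma$ and prior (2). Suppose that $\mathbb E[(\sum_kx_kg_{ik})^2]\ge\rho\|x_{\mathcal T_i}\|^2$ on $\mathcal X_i$, for some norm and some $\rho>0$, and that

$$n\ge2^{14}\,\widehat\gamma^2(1+\widehat\gamma)^2e^{4\gamma}\alpha^{-4}\rho^{-2}\log(4|\mathcal K_i|^2/\delta).$$

Then, with probability at least $1-\delta$, GRISE estimates the target parameters to within $\alpha/2$ in that norm. Theorem 3 supplies $\rho=\rho_i^{\rm NPC}(\varepsilon_0/q)^{L-1}$ for the $\ell_2$-norm. ∎

## E Application to special cases

### E.1 Ising models

**Corollary 2 (Optimal Bounded-Field Decomposition).** *Every Ising model of strength at most $\gamma$ is a mixture of product distributions whose fields all equal $\pm B$, where*

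$$B=\sqrt{\gamma(1+\gamma)}+\operatorname{arsinh}\sqrt\gamma .$$

*No smaller $B$ works for all such models. Moreover, $\operatorname{Cov}(\sigma)\succeq(\cosh B)^{-2}I$.*

*Proof.* Here Condition 1 is the same as (2) with $\widehat\gamma=\gamma$. The maximum in Theorem 2 is attained at $m=\sqrt{1+1/\gamma}$ and equals $e^{-2B}$. The noise level is therefore $1-\tanh B$. At this level, the spins given $\tau$ are independent with fields $B\tau_i$ and variances $(\cosh B)^{-2}$. ∎

### E.2 Binary models of any order

**Corollary 3 (Anti-concentration).** *Let $\mu$ be a binary model satisfying Condition 1. Let $F$ be a multilinear polynomial of degree $\ell\ge1$ with $r$ pairwise disjoint monomials of degree $\ell$ whose coefficients have modulus at least $1$. For every interval $J$ of length $1$,*

$$\mu(F\in J)\le r^{-1/2+o(1)}\qquad\text{as }r\to\infty,$$

*where the $o(1)$ depends only on $r$, $\gamma$, $L$ and $\ell$.*

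*Proof.* For uniform spins, Theorem 1.6 of [13] gives the bound $r^{-1/2}\exp(C\ell^2(\log\log r)^2)$ with an absolute constant $C$. Condition on $\tau$ and $R$. The chosen monomials contained in $R$ keep their coefficients, and their number is binomial with parameters $r$ and $\varepsilon_0^\ell$. This number is at least $\varepsilon_0^\ell r/2$ except with probability at most $\exp(-\varepsilon_0^\ell r/8)$. Apply the uniform bound to the restricted polynomial. ∎

### E.3 Models with arbitrary alphabets

**Corollary 4 (Dimension-Free Separation of Models).** *If $\mu\propto e^H$ and $\mu'\propto e^{H'}$ both satisfy Condition 1, then*

$$\mathrm{KL}(\mu\,\|\,\mu')\ge\frac12\sum_{S}\varepsilon_0^{|S|}\,\|(H'-H)_S\|_2^2,$$

*where the sum runs over all nonempty top sets of $H'-H$.*

*Proof.* For $s\in[0,1]$, the model $\mu_s\propto e^{(1-s)H+sH'}$ satisfies Condition 1. Taylor's formula for its log-partition function gives

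$$\mathrm{KL}(\mu\,\|\,\mu')=\int_0^1(1-s)\operatorname{Var}_{\mu_s}[H'-H]\,ds .$$

Apply Theorem 1 and Proposition 1 to each $\mu_s$. ∎
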